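\documentclass[11pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short stepsize analysis for Interior Point Methods\\ with early stopping of the Krylov solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zanetti and Gondzio analyzed an interior point method (IPM) which accepts an inexact direction once it reduces the infeasibilities and its components are at most $M$ times those of the current point. Their main result guarantees a stepsize of order $M^{-2}$. This paper derives that result, with the same constant, from a single estimate obeyed by the complementarity products and by their average. The choice of $M$ is then settled by comparing the full Newton step with an optimal solution, with no appeal to the convergence theory of exact infeasible IPMs. Under the original boundedness assumptions, this shorter route gives $M=\mathcal O(\sqrt n)$ in place of $\mathcal O(n^3)$, and it covers quadratic as well as linear programs.
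\end{abstract}

\noindent\textbf{Keywords}: Quadratic Programming, Interior Point Methods, Inexact directions, Stopping criterion, Stepsize.

\section{Introduction}

Large instances of convex quadratic programs are often solved by an Interior Point Method (IPM) whose directions come from a Krylov solver. Most analyses of such methods bound the residual of the Newton equations (e.g.\ \cite{gondzio}). Zanetti and Gondzio \cite{zg} proposed a test of a different kind: the direction has to decrease the infeasibilities, and the ratios $|\Delta x_j/x_j|$ and $|\Delta s_j/s_j|$ must not exceed a constant $M$.

The main theoretical result of that work, \cite[Lemma 1]{zg}, is an explicit stepsize of order $M^{-2}$ along any accepted direction. Its proof establishes four quadratic bounds on the new complementarity products and checks four conditions one at a time. A second result, \cite[Lemma 2]{zg}, is used to choose $M$. It says that an exact IPM for a linear program, started from a bounded point, takes steps of order at least $n^{-3}$. It relies on Lemmas 6.3, 6.5 and 6.7 of \cite{wright}, which also have to be adapted to a two-sided neighbourhood. From it, exact directions are shown to pass the test with $M=\mathcal O(n^3)$, which corresponds to a number of iterations proportional to $n^6$.

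This paper proves all these statements without using any external result. The original proof of the main result is already elementary, but its separate cases can be merged. The average $\mu$ obeys the same relative estimate as each product $x_js_j$, so it can be treated as one more product. The two sides of the neighbourhood then become the same inequality, and by convexity the terms to be estimated are linear in the stepsize.

The larger saving comes from reversing the second part of the argument. Instead of deducing $M$ from the stepsize of the exact method, $M$ is bounded directly, in a few lines. The stepsize of the exact method is then a special case of the main result, and the second stepsize analysis, imported from \cite{wright}, disappears. The bounds also improve: $M=\mathcal O(n^3)$ becomes $\mathcal O(\sqrt n)$, the factor $n^6$ becomes $n$, and the exact stepsize $n^{-3}$ becomes $n^{-2}$.

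The criterion and the statement of Theorem~\ref{main} are due to \cite{zg}, and the tools used here are classical. Expanding the new products and discarding the part inherited from the current point is the usual way to analyze a wide neighbourhood \cite{wright}; for the symmetric one see \cite{colombo} and \cite[Lemma 3.4]{gondzio}, the latter of which treats the two sides separately. Lemma~\ref{direction} is a variant of the standard estimate of the scaled Newton direction. The auxiliary point in the proof of Theorem~\ref{exact}(ii), and the order $n^{-2}$ for suitably large starting points, come from the theory of infeasible IPMs \cite{mizuno,wright,zhang}; more general starting points are studied in \cite{kojima}.

Section~\ref{section_ipm} fixes the setting. Section~\ref{section_stop} recalls the criterion, proves the stepsize bound and then determines $M$.

\paragraph{Notation}
The vector of ones is $e$, $X=\text{diag}(x)$, $S=\text{diag}(s)$, and $(u,v)$ stands for two stacked vectors. Norms are Euclidean and inequalities between vectors are componentwise. The iteration index $k$ is dropped when a single iteration is discussed.

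\section{Interior Point Method}
\label{section_ipm}

The problem considered is
\[\min_x\ c^Tx+\tfrac12x^TQx,\qquad\text{s.t.}\ Ax=b,\quad x\ge0,\]
with $A\in\mathbb R^{m\times n}$ and $Q$ symmetric positive semidefinite. To a primal-dual point $z=(x,y,s)$ associate
\[r_P=b-Ax,\qquad r_D=c+Qx-A^Ty-s,\qquad\mu=x^Ts/n.\]
An optimal solution $z^*$ has $(x^*,s^*)\ge0$ and makes these three quantities vanish. If $z$ and $\bar z$ have the same residuals $r_P$ and $r_D$, then $A(x-\bar x)=0$ and $s-\bar s=Q(x-\bar x)-A^T(y-\bar y)$, so that
\begin{equation}\label{monotone}
(x-\bar x)^T(s-\bar s)=(x-\bar x)^TQ(x-\bar x)\ge0.
\end{equation}

Given $(x,s)>0$ and a centering parameter $\sigma$, an {\it exact} direction $\Delta z=(\Delta x,\Delta y,\Delta s)$ is a solution of
\begin{gather}
A\Delta x=r_P,\qquad -Q\Delta x+A^T\Delta y+\Delta s=r_D,\label{linear}\\
S\Delta x+X\Delta s=\sigma\mu e-XSe.\label{third}
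\end{gather}
One exists whenever $b$ is in the range of $A$, because the matrix $A(Q+X^{-1}S)^{-1}A^T$ of the normal equations has that same range. {\it Inexact} directions may violate \eqref{linear}, but they satisfy \eqref{third}, which is used to recover $\Delta s$. Quantities evaluated at $z(\alpha)=z+\alpha\Delta z$ are written $x(\alpha)$, $\mu(\alpha)$, $r_P(\alpha)$, and so on.

Fix $0<\gamma<1$ and $\beta\ge1$. All the iterates, including the starting point $z^0$, lie in the neighbourhood $\mathcal N_\infty(\gamma,\beta)$ given by
\begin{subequations}
\begin{gather}
(x,s)>0,\qquad\gamma\mu\le x_js_j\le\mu/\gamma\quad\forall j,\label{central}\\
\|r_P\|\le\beta\|r_P^0\|\mu/\mu^0,\qquad\|r_D\|\le\beta\|r_D^0\|\mu/\mu^0.\label{residuals}
\end{gather}
\end{subequations}
The stepsize $\alpha_k$ is the largest $\alpha\in[0,1]$ for which
\begin{equation}\label{rule}
z(\alpha)\in\mathcal N_\infty(\gamma,\beta),\qquad\mu(\alpha)\le(1-0.01\alpha)\mu.
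\end{equation}
If the supremum of these values is not attained, the corresponding point has $\mu=0$ and is optimal; in that case $\alpha_k$ is the supremum and the method ends.

\section{Stopping criterion}
\label{section_stop}

Fix $M>0$ and $0<\delta<\sigma_{\min}\le\sigma_{\max}<0.99$. The last inequality is implicit in \cite{zg}, where the stated stepsize is positive only if it holds. Each iteration of Algorithm IPM-I of \cite{zg} selects $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $\omega\in[1-\sigma+\delta,1]$. A direction satisfying \eqref{third} is {\it accepted} if
\begin{equation}\label{ratio}
|\Delta x_j|\le Mx_j,\qquad|\Delta s_j|\le Ms_j\qquad\forall j
\end{equation}
and if, at a trial stepsize $\hat\alpha\in(0,1]$,
\begin{equation}\label{reduction}
\|r_P(\hat\alpha)\|\le(1-\omega\hat\alpha)\|r_P\|,\qquad\|r_D(\hat\alpha)\|\le(1-\omega\hat\alpha)\|r_D\|.
\end{equation}
The step along it is then determined by \eqref{rule}.

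\subsection{Complexity analysis}

Define
\begin{equation}\label{kappa}
\kappa=\min\Big(\frac{\sigma_{\min}(1-\gamma)}{\gamma+1/\gamma},\ \frac{\sigma_{\min}(1-\gamma)}{2},\ 0.99-\sigma_{\max},\ \delta\Big),\qquad\tilde\alpha=\min\Big(\frac{\kappa}{M^2},1\Big).
\end{equation}
This $\tilde\alpha$ is exactly the stepsize of \cite[Lemma 1]{zg}, and the four inequalities below are the conclusions of that lemma.

\begin{theorem}\label{main}
Suppose that the current point satisfies \eqref{central} and the direction satisfies \eqref{third} and \eqref{ratio}. Then, for all $\alpha\in[0,\tilde\alpha]$, the vectors $x(\alpha)$ and $s(\alpha)$ are positive and
\begin{subequations}
\begin{gather}
\gamma\mu(\alpha)\le x_j(\alpha)s_j(\alpha)\le\mu(\alpha)/\gamma\quad\forall j,\label{new_central}\\
(1-\omega\alpha)\mu\le\mu(\alpha)\le(1-0.01\alpha)\mu.\label{new_gap}
\end{gather}
\end{subequations}
\end{theorem}

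\begin{proof}
Let $t=\alpha M^2\le\kappa$. Positivity follows from \eqref{ratio}, since $(\alpha M)^2\le t<1$. Set $p_j=x_js_j$ and $q_j=\sigma\mu+\alpha\Delta x_j\Delta s_j$, and let the index $0$ denote the average over $j=1,\dots,n$, so that $p_0=\mu$. Then
\begin{equation}\label{key}
p_j(\alpha)=(1-\alpha)p_j+\alpha q_j,\qquad|q_j-\sigma\mu|\le tp_j,\qquad j=0,1,\dots,n.
\end{equation}
This follows from \eqref{third} and \eqref{ratio} for $j\ge1$, and by averaging for $j=0$. In particular $1-\omega\le\sigma-t\le q_0/\mu\le\sigma+t\le0.99$, which gives \eqref{new_gap}.

The bounds in \eqref{central} say that $p_i\ge\gamma p_j$ whenever one of the indices $i,j$ is $0$. Convex combinations preserve this property, so \eqref{new_central} holds if $q$ has it too. For such a pair, $p_i+\gamma p_j\le\max(\gamma+1/\gamma,2)\,\mu$, and hence by \eqref{key} and \eqref{kappa}
\[q_i-\gamma q_j\ge(1-\gamma)\sigma\mu-t(p_i+\gamma p_j)\ge0.\qedhere\]
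\end{proof}

\begin{corollary}\label{count}
If every direction is accepted with a trial stepsize $\hat\alpha\ge\tilde\alpha$, then $\alpha_k\ge\tilde\alpha$ for all $k$. Consequently, for $0<\nu<1$, one has $\mu^k\le\nu\mu^0$ as soon as $k\ge100\max(M^2/\kappa,1)\,|\log\nu|$.
\end{corollary}

\begin{proof}
The norms of the residuals are convex in $\alpha$, so \eqref{reduction} remains true with $\tilde\alpha$ in place of $\hat\alpha$. By the first inequality in \eqref{new_gap}, the step $\tilde\alpha$ does not increase $\|r_P\|/\mu$ or $\|r_D\|/\mu$, so it preserves \eqref{residuals}. Theorem~\ref{main} supplies the rest of \eqref{rule}. Thus $\alpha_k\ge\tilde\alpha$ and $\mu^k\le\exp(-0.01\tilde\alpha k)\mu^0$.
\end{proof}

For $M=\mathcal O(n^q)$ this is the count $\mathcal O(n^{2q}|\log\nu|)$ of \cite{zg}.

\begin{remark}
The condition $\hat\alpha\ge\tilde\alpha$ is automatic for both trial stepsizes that appear in \cite{zg}. The first is $0.995$ times the step to the boundary, here capped at $1$. It is at least $\min(0.995/M,1)$, whereas $\tilde\alpha M\le\sqrt\kappa<0.995$.

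The second is the step $\alpha_k>0$ actually taken. If it were smaller than $\tilde\alpha$, then $t<\delta$ and the first inequality in \eqref{new_gap} would be strict at $\alpha_k$. By \eqref{reduction}, each residual would either vanish along the whole line or satisfy \eqref{residuals} strictly at $\alpha_k$. A slightly longer step would then satisfy \eqref{rule}, a contradiction.
\end{remark}

\begin{remark}
When $M\ge1$, the first entry of $\kappa$, which is of order $\gamma$, can be deleted. Indeed, one still has $\alpha\le t<1/2$, and for the same pairs $i,j$ the estimate \eqref{key} and $\gamma p_j\le\mu$ give
\[p_i(\alpha)-\gamma p_j(\alpha)\ge(1-\alpha-\alpha t)(p_i-\gamma p_j)+\alpha\big((1-\gamma)\sigma\mu-2t\gamma p_j\big)\ge0.\]
\end{remark}

\subsection{Choice of the constant $M$}

It remains to find a value of $M$ for which the criterion can be met. A step $\alpha$ along an exact direction multiplies both residuals by $1-\alpha$, so \eqref{reduction} holds for every $\hat\alpha$ and only \eqref{ratio} needs attention. The next Lemma bounds all the ratios in \eqref{ratio} at once.

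\begin{lemma}\label{direction}
Let $z^*$ be an optimal solution and let $\Delta z$ be an exact direction at a point satisfying \eqref{central}. Then $w=(X^{-1}\Delta x,S^{-1}\Delta s)$ and $g=(Xs^*,Sx^*)$ satisfy
\[\gamma\|w\|\le\sqrt{2n}+2\|g\|/\mu.\]
\end{lemma}

\begin{proof}
Both $z+\Delta z$ and $z^*$ have zero residuals. Apply \eqref{monotone} to them and expand, using \eqref{third} and $g\ge0$:
\[0\le\sigma n\mu+\Delta x^T\Delta s-g^T(e+w)\le\sigma n\mu+\Delta x^T\Delta s+\|g\|\|w\|.\]
Now square the $j$-th equation in \eqref{third}, divide it by $p_j=x_js_j\ge\gamma\mu$ and sum over $j$:
\begin{align*}
\gamma\mu\|w\|^2\le\sum_{j=1}^np_j(w_j^2+w_{n+j}^2)&=\sum_{j=1}^n\Big(\frac{\sigma^2\mu^2}{p_j}+p_j\Big)-2(\sigma n\mu+\Delta x^T\Delta s)\\
&\le2n\mu/\gamma+2\|g\|\|w\|.
\end{align*}
So $h=\gamma\|w\|$ satisfies $h^2\le2n+2h\|g\|/\mu$, which implies the claim.
\end{proof}

As in \cite{zg}, assume that there is an optimal solution with $(x^*,s^*)\le\xi e$, fix a threshold $\varepsilon^*>0$, and consider points such that
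\begin{equation}\label{bounded}
z\in\mathcal N_\infty(\gamma,\beta),\qquad(x,s)\le\xi e,\qquad\mu>\varepsilon^*.
\end{equation}
Let $\rho=\xi^2/(\gamma\varepsilon^*)$. Since \eqref{bounded} forces $\xi^2>\varepsilon^*$, one has $\rho>1/\gamma>1$.

\begin{theorem}\label{exact}
\textup{(i)} At any point satisfying \eqref{bounded}, an exact direction is accepted if $M\ge4\rho\sqrt n$.

\textup{(ii)} If the starting point satisfies \eqref{bounded} and all the directions are exact, then at every iteration
\[\alpha_k\ge\frac{\kappa\gamma^2}{64\beta^2\rho^4}\cdot\frac1{n^2}.\]
\end{theorem}

\begin{proof}
(i) The components of $g$ are at most $\xi^2$ and, by complementarity, at most $n$ of them are nonzero. Lemma~\ref{direction} gives $\|w\|\le\sqrt{2n}/\gamma+2\rho\sqrt n\le4\rho\sqrt n$.

(ii) Here the later iterates need not satisfy \eqref{bounded}, so $g$ is estimated differently. From $x_j^0s_j^0>\gamma\varepsilon^*$ it follows that $x_j^0,s_j^0\ge\xi/\rho$, and thus $(x^*,s^*)\le\rho(x^0,s^0)$. The residuals of the current iterate $z$ are $\theta$ times the initial ones, where $\theta\in[0,1]$ and, by \eqref{residuals}, $\theta\mu^0\le\beta\mu$ (take $\theta=0$ if $z^0$ is feasible). The point $\bar z=\theta z^0+(1-\theta)z^*$ has the same residuals as $z$, and it satisfies $(x^*,s^*)\le\rho(\bar x,\bar s)$ and
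\[\bar x^T\bar s\le\big(\theta^2+2\rho\theta(1-\theta)\big)n\mu^0\le2\rho\theta n\mu^0\le2\beta\rho n\mu.\]
Applying \eqref{monotone} to $z$ and $\bar z$ yields
\[\|g\|\le x^Ts^*+s^Tx^*\le\rho(x^T\bar s+s^T\bar x)\le\rho(n\mu+\bar x^T\bar s)\le3\beta\rho^2n\mu.\]
By Lemma~\ref{direction}, \eqref{ratio} holds with $M=8\beta\rho^2n/\gamma$. The bound follows from Corollary~\ref{count} with $\hat\alpha=\omega=1$ and any $\delta\in(0,\sigma_{\min})$.
\end{proof}

Part (ii) contains \cite[Lemma 2]{zg}, which gives $C_3n^{-3}$ for $Q=0$. It is no longer needed for the inexact method, where part (i) suffices. Suppose, as in \cite{zg}, that the iterates of Algorithm IPM-I are bounded by $\xi$, and take $M=4\rho\sqrt n$. An acceptable direction then exists for as long as $\mu>\varepsilon^*$. Whichever accepted directions are used, Corollary~\ref{count} shows that $\mu\le\varepsilon^*$ after at most
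\[\Big\lceil\frac{1600\,\rho^2}{\kappa}\,n\log\frac{\mu^0}{\varepsilon^*}\Big\rceil\]
iterations.

\begin{remark}
Like the constant $C_3$ in \cite{zg}, $\rho$ depends on $\xi$ and $\varepsilon^*$. All the orders in $n$ quoted here, old and new, are for fixed values of these two quantities.
\end{remark}

\section{Conclusion}

The stepsize guarantee of Zanetti and Gondzio follows from the single estimate \eqref{key}. One further estimate, Lemma~\ref{direction}, shows that their criterion can be met with $M=\mathcal O(\sqrt n)$ when the iterates are bounded, and makes the exact IPM a special case of the inexact one. These results concern the outer iterations. How early a given Krylov solver produces an acceptable direction, a question left open in \cite{zg}, is not addressed here.

\begin{thebibliography}{9}

\bibitem{colombo}
{\sc M.~Colombo and J.~Gondzio}, {\em Further development of multiple centrality correctors for interior point methods}, Computational Optimization and Applications, 41 (2008), pp.~277--305.

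\bibitem{gondzio}
{\sc J.~Gondzio}, {\em Convergence analysis of an inexact feasible interior point method for convex quadratic programming}, SIAM Journal on Optimization, 23 (2013), pp.~1510--1527. Numbering as in arXiv:1208.5960.

\bibitem{kojima}
{\sc M.~Kojima}, {\em Basic lemmas in polynomial-time infeasible-interior-point methods for linear programs}, Annals of Operations Research, 62 (1996), pp.~1--28.

\bibitem{mizuno}
{\sc S.~Mizuno}, {\em Polynomiality of infeasible-interior-point algorithms for linear programming}, Mathematical Programming, 67 (1994), pp.~109--119.

\bibitem{wright}
{\sc S.~J. Wright}, {\em Primal-Dual Interior-Point Methods}, SIAM, 1997.

\bibitem{zg}
{\sc F.~Zanetti and J.~Gondzio}, {\em A new stopping criterion for Krylov solvers applied in Interior Point Methods}, arXiv:2106.16090.

\bibitem{zhang}
{\sc Y.~Zhang}, {\em On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem}, SIAM Journal on Optimization, 4 (1994), pp.~208--227.

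\end{thebibliography}

\end{document}
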